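\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{A Simple Separation of Oblivious and Adaptive\\ Differential Privacy under Continual Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of a theorem of Bun, Gaboardi, and Wagaman (FORC 2026; \cite{BGW26}): some streaming problem can be solved privately for exponentially many time steps when the stream is fixed beforehand, but for only constantly many when the stream may react to the outputs.

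Our problem asks for a step that shrinks a potential function by a fixed factor. On a fixed stream, randomized response succeeds by Markov's inequality. An adaptive adversary feeds each answer back until the potential falls below $1$, which reveals most of the data. The proof needs neither a reconstruction lemma nor Hoeffding's inequality. It also raises the oblivious horizon in dimension $d$ from $2^{\Omega(\eps^4d)}$ to $2^{\Omega(\eps^2d)}$, while the adaptive horizon stays at $O(1/\eps^2)$. Separately, we give a short direct proof of the separation for the particular problem of \cite{BGW26}.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

An algorithm that is differentially private (DP) \cite{DMNS16} under \emph{continual observation} \cite{DNPR10,CSS11} reads one individual's record at a time and publishes answers as it goes. The answers, taken together, must hide each record. The model has two versions. In the \emph{oblivious} version, the records are settled before the algorithm starts. In the \emph{adaptive} version, formalized by Jain, Raskhodnikova, Sivakumar, and Smith \cite{JRSS23}, an adversary picks each record after reading the earlier answers.

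Jain et al.\ asked whether adaptivity can make a problem much harder, and Bun, Gaboardi, and Wagaman \cite{BGW26} showed that it can. Their problem adapts the correlated vector queries of Bun, Steinke, and Ullman \cite{BSU19}. Its oblivious algorithm is analyzed with Hoeffding's inequality. The adaptive lower bound is a separate computation. It bounds the correlation of each answer with the data, bounds the correlation of each pair of answers, and passes both estimates to the reconstruction lemma of \cite{BSU19}. We show that, for a suitable problem, computing one expectation replaces all of these estimates.

\subsection{Our Results}

We prove the separation in the following form.

\begin{theorem}[Theorems~\ref{thm:obliv} and~\ref{thm:adapt}, summarized]
\label{thm:main}
For every $\eps\in(0,\frac32]$ there is a problem $\cQ^{\eps,d,T}$ such that the following hold in every dimension $d\in\N$.
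\begin{enumerate}
\item If $T\le 2^{\eps^2d/128}$, some algorithm that is $(\eps,0)$-DP under \textbf{oblivious} continual observation answers all $T$ steps correctly with probability at least $1-1/T$.
\item If $T\ge128/\eps^2$, no algorithm that is $(\frac15,\frac1{20})$-DP under \textbf{adaptive} continual observation answers all $T$ steps correctly with probability at least $99/100$ against every adversary.
\end{enumerate}
\end{theorem}

This gives the main theorem of \cite{BGW26}, which is stated informally as their Theorem~1.1 and made precise in their Theorems~3.2 and~3.3. In the precise version their problem also depends on $\eps$, through $\alpha=\eps/3$. The privacy parameters and failure probabilities are those above, the two horizons are $2^{\Omega(\eps^4d)}$ and $O(1/\eps^2)$, and $d$ is assumed large.

Several ingredients come from \cite{BSU19,BGW26}. The stream consists of $d$ bits $b_1,\dots,b_d$ followed by vectors $v_1,\dots,v_T\in\pmo^d$. The oblivious algorithm repeats a single randomized response to $b$. The adversary returns each answer as the next input and finally takes a coordinate-wise majority.

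What we change is the test for a correct answer. We view $s=v_1+\dots+v_t$ as a tally of votes for the bits of $b$, and use a potential $\Phi_b(s)$ that is at least $1$ whenever the tally gets a quarter of the bits wrong. An answer $y$ is correct if
\[
\Phi_b(s+y)\le\rho\cdot\Phi_b(s),\qquad\text{where }\rho=2^{-\eps^2d/64}.
\]
For any fixed $s$, randomized response multiplies the potential by at most $\rho^2$ in expectation, so it fails with probability at most $\rho$. When answers are fed back, the correctness conditions chain together and the potential decays like $\rho^t$. It starts below $4^d$, so it is below $1$ after $O(1/\eps^2)$ steps. At no point do we compare two answers with each other.

As in \cite{BGW26}, correctness depends only on the current answer and the records received so far, and the problem is solvable without privacy. Indeed, $y=b$ is always correct. The hardness therefore comes from privacy and adaptivity together.

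The proof of Theorem~\ref{thm:main} ends with Section~\ref{sec:adapt}. For readers interested in the specific problem of \cite{BGW26}, Section~\ref{sec:original} also proves their Theorems~3.2 and~3.3 with that problem unchanged.

\subsection{Related Work}

The closest works are \cite{BGW26} and \cite{BSU19}, discussed above. Li, Wang, and Ye \cite{LWY26} separate the two models using a natural task, the selection of an attribute with nearly minimum sum. Their result is of a different kind: it is a gap in additive error over long horizons, and its approximate-DP lower bound assumes $\delta=o(\eps/T^3)$ and reduces from the hardness of identifying consensus columns of a matrix. Oblivious and adaptive adversaries had earlier been separated in private online prediction \cite{AFKT23} and in space-bounded streaming \cite{KMNS21}.

Our potential is assembled from familiar parts. Bounding the errors of a majority vote by a geometrically decreasing exponential potential is the standard analysis of boosting \cite{FS97}. Sums of products over subsets appear in the proof of Chernoff--Hoeffding bounds by Schmidt, Siegel, and Srinivasan \cite{SSS95}. An exponential potential is also used in \cite{LWY26} to analyze their oblivious algorithm. Our contribution is to make the decrease of the potential the definition of the problem, so that it drives both halves of the separation.

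\subsection{Open Questions}

Like the problem of \cite{BGW26}, ours is a search problem designed for the purpose. \emph{Does the estimation of some commonly studied statistic exhibit the same exponential-versus-constant gap?} We also leave untouched the question in \cite{BGW26} of whether a problem can force all of its accurate, obliviously private algorithms to be blatantly nonprivate on adaptive streams.

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, and we call two streams \emph{neighbors} if they disagree in at most one record.

\begin{definition}[Indistinguishability]
For random variables $X$ and $X'$, we write $X\approx_{\eps,\delta}X'$ if every event $E$ satisfies $\Pr[X\in E]\le e^\eps\Pr[X'\in E]+\delta$, and likewise with $X$ and $X'$ exchanged.
\end{definition}

\subsection{Differential Privacy under Continual Observation}

A streaming algorithm $\cM$ gives a (possibly empty) answer to each record before it receives the next.

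\begin{definition}[\textbf{Oblivious} privacy \cite{DNPR10,CSS11}]
We call $\cM$ \emph{$(\eps,\delta)$-DP under oblivious continual observation} if its full answer sequences on any two fixed neighbors $x,x'$ satisfy $\cM(x)\approx_{\eps,\delta}\cM(x')$.
\end{definition}

\begin{definition}[\textbf{Adaptive} privacy \cite{JRSS23}]
\label{def:adapt}
In the \emph{privacy game}, an adversary supplies records to $\cM$ one by one and sees each answer. At one step of its choice it supplies a \emph{challenge} pair $(x^{(L)},x^{(R)})$, and $\cM$ receives only $x^{(\mathsf{side})}$, where $\mathsf{side}\in\{L,R\}$ is hidden from the adversary. Let $V^{(\mathsf{side})}$ consist of the adversary's coins and the messages it sends and receives. We call $\cM$ \emph{$(\eps,\delta)$-DP under adaptive continual observation} if $V^{(L)}\approx_{\eps,\delta}V^{(R)}$ for every adversary.
\end{definition}

\section{Separating Oblivious and Adaptive Privacy}

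We first define the problem. Section~\ref{sec:obliv} solves it on fixed streams, and Section~\ref{sec:adapt} rules out a private solution on adaptive streams.

\begin{definition}[The descent problem $\cQ^{\eps,d,T}$]
\label{def:problem}
Let $\eps\in(0,\frac32]$ and $d,T\in\N$. The stream has $d+T$ records, each belonging to its own individual.
\begin{itemize}
\item \textbf{Setup phase:} the first $d$ records are the bits of $b=(b_1,\dots,b_d)\in\pmo^d$. They receive empty answers.
\item \textbf{Arrival phase:} the remaining records are $v_1,\dots,v_T\in\pmo^d$. The answer to $v_t$ is a vector $y^{(t)}\in\pmo^d$.
\end{itemize}
Set $\rho=2^{-\eps^2d/64}$ and $s^{(t)}=v_1+\dots+v_t$. For $s\in\R^d$, define the \emph{potential}
\[
\Phi_b(s)=\sum_{\substack{I\subseteq[d]\\ |I|\ge d/4}}\ \prod_{i\in I}e^{-\eps b_is_i/2}.
\]
The answer $y^{(t)}$ is \emph{correct} if
\begin{equation}
\label{eq:correct}
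\Phi_b\bigl(s^{(t)}+y^{(t)}\bigr)\le\rho\cdot\Phi_b\bigl(s^{(t)}\bigr).
\end{equation}
An algorithm is \emph{$\beta$-accurate} if the probability that it gives any incorrect answer is at most $\beta$. In the oblivious setting this is required for every fixed stream. In the adaptive setting it is also required when each $v_t$ is chosen from the earlier answers.
\end{definition}

In words, the algorithm must name a descent step for the convex function $\Phi_b$ at the current point $s^{(t)}$. The step $b$ always qualifies, since it multiplies each term of $\Phi_b$ by at most $e^{-\eps d/8}\le\rho$.

\subsection{Algorithm for Oblivious Continual Observation}
\label{sec:obliv}

One noisy copy of $b$ is a descent step at exponentially many points, provided that the points do not depend on the noise.

\begin{theorem}[Oblivious upper bound]
\label{thm:obliv}
Let $\eps\in(0,\frac32]$ and $d,T\in\N$ with $T\le2^{\eps^2d/128}$. In the \textbf{oblivious} setting, $\cQ^{\eps,d,T}$ has a $(1/T)$-accurate, $(\eps,0)$-DP algorithm.
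\end{theorem}

\begin{proof}
The algorithm draws one vector $y\in\pmo^d$ by randomized response \cite{War65}: independently for each $i$,
\[
\Pr[y_i=\sigma b_i]=\frac{e^{\sigma\eps/2}}{e^{\eps/2}+e^{-\eps/2}}\qquad\text{for }\sigma\in\pmo.
\]
It answers every $v_t$ with $y$. Flipping one bit of $b$ changes the probability of each value of $y$ by a factor of $e^{\pm\eps}$, and the vectors $v_t$ are ignored. So the algorithm is $(\eps,0)$-DP.

For accuracy, the inequalities $\cosh x\ge1+x^2/2$ and $1+u\ge2^u$ for $u\in[0,1]$ give
\[
\Ex\bigl[e^{-\eps b_iy_i/2}\bigr]=\frac{2}{e^{\eps/2}+e^{-\eps/2}}\le\frac1{1+\eps^2/8}\le2^{-\eps^2/8}.
\]
Fix any $s$. Passing from $s$ to $s+y$ multiplies each term of $\Phi_b$ by at least $d/4$ of the independent factors $e^{-\eps b_iy_i/2}$. Hence
\[
\Ex\bigl[\Phi_b(s+y)\bigr]\le2^{-\eps^2d/32}\,\Phi_b(s)=\rho^2\,\Phi_b(s).
\]
The points $s^{(t)}$ are fixed, so by Markov's inequality each step violates \eqref{eq:correct} with probability at most $\rho$. The probability that some step does so is at most $T\rho\le1/T$.
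\end{proof}

\subsection{Lower Bound for Adaptive Continual Observation}
\label{sec:adapt}

An adaptive adversary can simply take the steps that the algorithm recommends.

\begin{theorem}[Adaptive lower bound]
\label{thm:adapt}
Let $\eps\in(0,\frac32]$ and $d,T\in\N$ with $T\ge128/\eps^2$. In the \textbf{adaptive} setting, $\cQ^{\eps,d,T}$ has no $(1/100)$-accurate, $(\frac15,\frac1{20})$-DP algorithm.
\end{theorem}

In the \emph{feedback run on $b$}, the algorithm receives the bits of $b$, then $v_1=(1,\dots,1)$, and then $v_{t+1}=y^{(t)}$ for $1\le t<T$. We write $\Pr_b$ for probabilities in this run. For $z\in\R^d$, let
\[
\Err(b,z)=\{i\in[d]:b_iz_i\le0\}
\]
be the set of bits that the signs of $z$ fail to recover. We need the standard fact that a private algorithm cannot reveal most of its input.

\begin{lemma}
\label{lem:privacy}
Let $z\in\R^d$ be a fixed function of the answers of $\cM$. Suppose that $\Pr_b[\,|\Err(b,z)|<d/4\,]\ge\frac{99}{100}$ for every $b\in\pmo^d$. Then $\cM$ is not $(\frac15,\frac1{20})$-DP under adaptive continual observation.
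\end{lemma}

\begin{proof}
Suppose it is. Fix $b$ and $i$, and let $b'$ be $b$ with bit $i$ flipped. Consider the adversary that plays the feedback run on $b$, but submits the challenge $(b_i,-b_i)$ as record $i$. The two sides of its privacy game are the feedback runs on $b$ and on $b'$. Since $e^{1/5}\le\frac54$, and $b_iz_i>0$ implies $b_i'z_i\le0$,
\[
\Pr\nolimits_b[b_iz_i>0]\le\tfrac54\Pr\nolimits_{b'}[b'_iz_i\le0]+\tfrac1{20}.
\]
Let $p$ be the average of $\Pr_b[b_iz_i\le0]$ over all pairs $(b,i)$. The map $(b,i)\mapsto(b',i)$ is a bijection, so averaging gives $1-p\le\frac54p+\frac1{20}$, that is, $p\ge\frac{19}{45}$. But $p$ is the expectation of $|\Err(b,z)|/d$ for uniform $b$, and the hypothesis bounds this by $\frac14+\frac1{100}<\frac{19}{45}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Consider the feedback run of a $(1/100)$-accurate algorithm on any $b$, and let $z=v_1+y^{(1)}+\dots+y^{(T)}$. With probability at least $99/100$, all answers are correct. In that case the inequalities \eqref{eq:correct} chain together, because $s^{(t)}+y^{(t)}$ equals $s^{(t+1)}$ for $t<T$ and equals $z$ for $t=T$. Thus
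\[
\Phi_b(z)\le\rho^T\,\Phi_b(v_1)\le4^{-d}\sum_{I\subseteq[d]}e^{\eps|I|/2}=\Bigl(\frac{1+e^{\eps/2}}4\Bigr)^{d}<1,
\]
where the last step uses $e^{3/4}<3$. This forces $|\Err(b,z)|<d/4$, since otherwise $I=\Err(b,z)$ would contribute a term of at least $1$ to $\Phi_b(z)$. By Lemma~\ref{lem:privacy}, the algorithm is not $(\frac15,\frac1{20})$-DP.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{The Correlated Vector Problem}
\label{sec:original}

We close with a direct proof for the problem of \cite{BGW26}. Nothing above depends on this subsection.

\begin{definition}[{The problem $\cP^{\alpha,d,T}$ \cite[Definition 3.1]{BGW26}}]
Streams, answers, and $\beta$-accuracy are as in Definition~\ref{def:problem}, but $y^{(t)}$ is now \emph{correct} if
\[
\bigl|\langle y^{(t)}-\alpha b,\,w\rangle\bigr|\le\alpha^2d/100\qquad\text{for every }w\in\{b,v_1,\dots,v_t\}.
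\]
\end{definition}

\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{BGW26}, with explicit constants}]
\label{thm:original}
Let $0<\alpha<\frac12$ and $d,T\in\N$.
\begin{enumerate}
\item If $T\le\frac12e^{\alpha^4d/40000}$, then $\cP^{\alpha,d,T}$ has a $(1/T)$-accurate, $(3\alpha,0)$-DP algorithm in the \textbf{oblivious} setting.
\item If $T\ge20/\alpha^2$, then $\cP^{\alpha,d,T}$ has no $(1/100)$-accurate, $(\frac15,\frac1{20})$-DP algorithm in the \textbf{adaptive} setting.
\end{enumerate}
\end{theorem}

The argument for the first part is that of \cite{BSU19,BGW26}. The second part uses a second moment, as does the reconstruction lemma of \cite{BSU19}. The saving comes from centering the answers at $\alpha b$. Correctness then says directly that they are nearly orthogonal, and the two correlation estimates and the lemma reduce to the expansion of one square.

\begin{proof}
\emph{Part 1.} Draw $y\in\pmo^d$ with independent coordinates and $\Ex[y]=\alpha b$, and always answer $y$. This is $(3\alpha,0)$-DP because $\ln\frac{1+\alpha}{1-\alpha}\le\alpha+\frac{\alpha}{1-\alpha}\le3\alpha$. Hoeffding's inequality \cite{Hoe63} states that a sum of $d$ independent $\pmo$-valued variables is more than $a$ away from its mean with probability at most $2e^{-a^2/(2d)}$. Apply it to $\langle y,w\rangle$ with $a=\alpha^2d/100$, for each of the fixed vectors $w=b,v_1,\dots,v_T$. The total failure probability is at most $4Te^{-\alpha^4d/20000}\le1/T$.

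\emph{Part 2.} Consider a feedback run on $b$ in which all answers are correct. Put $z=\sum_ty^{(t)}$ and $u_t=y^{(t)}-\alpha b$. Then $\|u_t\|_2^2\le4d$. For $r<t$, the vector $y^{(r)}=v_{r+1}$ has arrived by time $t$, so
\[
\langle u_t,u_r\rangle=\langle u_t,v_{r+1}\rangle-\alpha\langle u_t,b\rangle\le\alpha^2d/50.
\]
At each $i\in\Err(b,z)$, the vector $\sum_tu_t=z-\alpha Tb$ has an entry of magnitude at least $\alpha T$. Therefore
\[
\alpha^2T^2\,|\Err(b,z)|\le\Bigl\|\sum_{t=1}^Tu_t\Bigr\|_2^2\le4dT+\frac{\alpha^2T^2d}{50},
\]
and $|\Err(b,z)|\le\frac d5+\frac d{50}<\frac d4$. For a $(1/100)$-accurate algorithm this happens with probability at least $99/100$ for every $b$, so Lemma~\ref{lem:privacy} applies.
\end{proof}

\begin{thebibliography}{DMNS16}
\addcontentsline{toc}{section}{References}

\bibitem[AFKT23]{AFKT23}
Hilal Asi, Vitaly Feldman, Tomer Koren, and Kunal Talwar.
Private online prediction from experts: Separations and faster rates.
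In \emph{COLT}, 2023. arXiv:2210.13537.

\bibitem[BGW26]{BGW26}
Mark Bun, Marco Gaboardi, and Connor Wagaman.
Separating oblivious and adaptive differential privacy under continual observation.
In \emph{FORC}, LIPIcs 368, article 22, 2026. Numbering follows arXiv:2603.11029.

\bibitem[BSU19]{BSU19}
Mark Bun, Thomas Steinke, and Jonathan Ullman.
Make up your mind: The price of online queries in differential privacy.
\emph{Journal of Privacy and Confidentiality}, 2019. Also in \emph{SODA}, 2017. arXiv:1604.04618.

\bibitem[CSS11]{CSS11}
T.-H. Hubert Chan, Elaine Shi, and Dawn Song.
Private and continual release of statistics.
\emph{ACM Transactions on Information and System Security}, 2011.

\bibitem[DMNS16]{DMNS16}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
\emph{Journal of Privacy and Confidentiality}, 2016. Also in \emph{TCC}, 2006.

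\bibitem[DNPR10]{DNPR10}
Cynthia Dwork, Moni Naor, Toniann Pitassi, and Guy N. Rothblum.
Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[FS97]{FS97}
Yoav Freund and Robert E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
\emph{Journal of Computer and System Sciences}, 1997.

\bibitem[Hoe63]{Hoe63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 1963.

\bibitem[JRSS23]{JRSS23}
Palak Jain, Sofya Raskhodnikova, Satchit Sivakumar, and Adam Smith.
The price of differential privacy under continual observation.
In \emph{ICML}, 2023.

\bibitem[KMNS21]{KMNS21}
Haim Kaplan, Yishay Mansour, Kobbi Nissim, and Uri Stemmer.
Separating adaptive streaming from oblivious streaming using the bounded storage model.
In \emph{CRYPTO}, 2021.

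\bibitem[LWY26]{LWY26}
Bo Li, Wei Wang, and Peng Ye.
Differentially private continual release with relative error.
In \emph{ICML}, 2026. arXiv:2608.20230.

\bibitem[SSS95]{SSS95}
Jeanette P. Schmidt, Alan Siegel, and Aravind Srinivasan.
Chernoff--Hoeffding bounds for applications with limited independence.
\emph{SIAM Journal on Discrete Mathematics}, 1995.

\bibitem[War65]{War65}
Stanley L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 1965.

\end{thebibliography}

\end{document}
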